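\documentclass[a4paper,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assump}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\opt}{opt}

\begin{document}

\title[Rare events from partially observed trajectories]{Minimax rates for rare event prediction and control from short, partially observed trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the estimation of rare event probabilities and long passage times, to relative accuracy $\eps$, from short trajectories of a Markov process of which only a coarse label with $M$ values is observed. Temporal difference learning is known to be efficient when the labels form a Markov chain, but the effect of a hidden state was left open. We assume that each possible label transition has probability at least $p$ and acts on the hidden state through a kernel of diameter at most $\Delta$ in Hilbert's projective metric. Both the rarity and the time scale may be exponential in $M$. We prove that the minimax number of trajectories is $(M/\eps)^{2+\gamma}$ up to logarithmic factors, where $\gamma=\log(1/p)/\log\coth(\Delta/4)$. This rate is attained by least-squares temporal difference learning on label windows of logarithmic length, while the usual estimator can need exponentially many trajectories at every lag time. We also solve the control problem. With $A$ actions, minimizing or maximizing the value within a factor $e^{\eps}$ takes $M(M/\eps)^{2+\gamma}$ trajectories, with $A/p$ in place of $1/p$ in $\gamma$. The lower bounds hold unless $\eps$ is exponentially small in $M$.
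\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Temporal difference (TD) learning originates in Sutton's proposal \cite{Sutton} to build long-term predictions from short pieces of experience. For rare events it raises the following question: \emph{can a very small probability be learned to a few percent from a moderate number of trajectories, each far too short to contain the whole event?} The question arises in molecular dynamics, in the forecasting of extreme weather, and in the safety evaluation of policies.

Let $X$ be a Markov process that is observed through a label $Y_t\in\{1,\dots,M\}$ until it terminates at a time $\tau$. For a reward $r\ge0$ we want to estimate
\begin{equation}\label{eq:value0}
 v(i)=\E\Bigl[\sum_{t<\tau}r(Y_t)\Bigm|Y_0=i\Bigr]
\end{equation}
within a factor $e^{\pm\eps}$. Hitting probabilities and mean passage times have this form. The former can be exponentially small in $M$, and the latter exponentially large. The data are short trajectories started from each label.

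When $X=Y$, Cheng and Weare \cite{CW} showed that the least-squares TD (LSTD) estimator \cite{BB} has relative asymptotic variance $O(M^3)$, under local conditions on the transitions. In applications, however, the labels come from projecting a much larger state space, and they do not form a Markov chain. Cheng and Weare point out that their analysis covers the estimation error of such methods and not their approximation error. This error is serious. A bounded relative error in each transition probability can change \eqref{eq:value0} by a factor exponential in $M$, and no choice of lag time repairs this at polynomial cost (Remark~\ref{rem:lag}). It is thus unclear whether the polynomial efficiency of TD learning survives the projection.

We show that it does, provided that the hidden state is forgotten locally, and we determine the cost. Roughly, the procedure is as follows:
\begin{itemize}
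\item estimate the law of the next label given the last $k$ transitions, with $k$ of order $\log(M/\eps)$;
\item solve the Bellman equation of the resulting finite chain of windows.
\end{itemize}
The same procedure applies when there are $A$ actions and one wants to make a failure as unlikely, or a success as likely, as possible. Suppose that possible label transitions have probability at least $p$ and that their kernels have projective diameter at most $\Delta$. Put
\begin{equation}\label{eq:gamma}
 \kappa=\tanh(\Delta/4),\qquad \gamma=\frac{\log(A/p)}{\log(1/\kappa)} .
\end{equation}
Up to logarithmic factors, the minimax number of trajectories is
\begin{equation}\label{eq:rates}
 (M/\eps)^{2+\gamma}\ \text{ for prediction }(A=1),\qquad
 M\,(M/\eps)^{2+\gamma}\ \text{ for control }(A\ge2).
\end{equation}
So the exponent is set by Birkhoff's contraction coefficient $\kappa$. The rates do not involve the rarity of the event, the time horizon, or the size of the hidden space.

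Several lines of work are related to ours. Cheikhi and Russo \cite{CR} and Mou and Qian \cite{MQ} quantify the statistical benefit of TD learning in fully observed finite chains. O'Cinneide \cite{OC} and Thiede, Van Koten and Weare \cite{TVW} prove entrywise perturbation bounds for finite chains that do not involve a mixing time. Thiede et al.\ \cite{TGDW} use delay embeddings, and Lorpaiboon et al.\ \cite{LGSWD} use memory terms, to reduce the projection error in rare event computations. Aristoff, Webber and Zuckerman \cite{AWZ} give a recent account of bias removal in Markov state models. Atar and Zeitouni \cite{AZ} and Le Gland and Oudjane \cite{LO} establish filter stability through the Hilbert metric. Kara and Y\"uksel \cite{KY1,KY2}, Demirci, Kara and Y\"uksel \cite{DKY}, and Golowich, Moitra and Rohatgi \cite{GMR} use filter stability to justify finite windows in partially observed control. Hu and Wager \cite{HW} find a minimax exponent that depends on mixing and overlap, for off-policy evaluation with additive error in a globally mixing system.

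Finite windows and their justification by filter stability are therefore not new. The existing guarantees, however, are additive and grow with the horizon. Applied to an exponentially rare or slow event, they call for windows of length proportional to $M$, and hence for exponentially many trajectories. Bounds of O'Cinneide's type do not close the gap either, since they multiply the bias $\kappa^k$ by the number of windows, and this product can diverge. Our main tool is a stability estimate in which a relative model error is amplified by a factor of order $kM$ only. It holds even if the error depends on the entire history, and it covers optimal policies. To our knowledge, \eqref{eq:rates} gives the first polynomial relative-error guarantees in this partially observed setting, and the first matching lower bounds.

Section~\ref{sec:setting} formulates the problem, and Section~\ref{sec:alg} describes the estimator. The upper and lower bounds are stated in Section~\ref{sec:conv} and proved in Section~\ref{sec:proofs}. Two appendices collect the standard results that we use.

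\section{The value as a fixed point on histories}\label{sec:setting}

We write $x\approx_\theta y$ if $e^{-\theta}y\le x\le e^{\theta}y$. Let $\sS=\sS_0\cup\sS_1\cup\dots\cup\sS_M$ be a measurable partition of the state space, where $\sS_0$ consists of one absorbing state. The label is $Y_t=j$ when $X_t\in\sS_j$. Under the action $a\in\{1,\dots,A\}$ the state moves according to a Markov kernel $P_a$. For each $i\ge1$ there is a starting law $\nu_i$ on $\sS_i$. The kernels and the starting laws are unknown.

A policy $\pi$ chooses $a_t$, possibly at random, on the basis of $(Y_0,a_0,\dots,a_{t-1},Y_t)$. Given a known reward $r(j,a)\ge0$ with $r(0,\cdot)=0$ and a known discount factor $\beta\in(0,1]$, set
\[
 v^\pi(i)=\E^\pi\Bigl[\sum_{t\ge0}\beta^t r(Y_t,a_t)\Bigr],\qquad X_0\sim\nu_i .
\]
We put $v^\star(i)=\opt_\pi v^\pi(i)$, where $\opt$ denotes either the supremum throughout or the infimum throughout. For $A=1$ we simply write $v$.

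Fix $p\in(0,1/4]$ and $\Delta\in(0,\infty)$, and let $\kappa,\gamma$ be as in \eqref{eq:gamma}. The Hilbert metric $d_H$ is recalled in Appendix~\ref{app:hilbert}.

\begin{assump}\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] For each $j\ge1$, $a$ and $l\ge0$, either $P_a(x,\sS_l)=0$ for all $x\in\sS_j$, or $P_a(x,\sS_l)\ge p$ for all $x\in\sS_j$. In the second case the transition $(j,a,l)$ is called \emph{allowed}.
\item[(ii)] The kernel $\Gamma(x,\cdot)=P_a(x,\cdot\cap\sS_l)$ of each allowed transition $(j,a,l)$ satisfies
\[
 d_H\bigl(\Gamma(x,\cdot),\Gamma(x',\cdot)\bigr)\le\Delta,\qquad x,x'\in\sS_j .
\]
\item[(iii)] Either $\beta<1$, or every nonempty $J\subset\{1,\dots,M\}$ contains a label from which each action has an allowed transition out of $J$.
\end{enumerate}
\end{assump}

Condition (iii) only ensures finiteness. If $\beta=1$, it lets us order the labels so that each action allows a move to an earlier label or to $0$. Termination within $M$ steps then has probability at least $p^M$ under every policy. Condition (ii) compares only states with the same label. It implies no useful bound on the global mixing time, and $\Delta$ need not be small.

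\begin{remark}[An example]
Let $X=(Y,Z)$, where $Y$ walks on a graph of bounded degree with probabilities at least $p$ that depend arbitrarily on a hidden variable $Z$. Suppose that, given the current state and the observed transition, the new value of $Z$ has a density in $[e^{-\Delta/4},e^{\Delta/4}]$ with respect to a reference measure that depends only on that transition. Then (i) and (ii) hold. The walk may have many metastable wells, and we require no smoothness or reversibility. Without $Z$, this includes the nearest-neighbor examples of \cite{CW}.
\end{remark}

A \emph{history} of length $t$ is a sequence $h=(y_0,a_0,\dots,a_{t-1},y_t)$ of allowed transitions with $y_t\ne0$. Let $\Gamma_1,\dots,\Gamma_t$ be the kernels of these transitions. Under any policy, the conditional law $\mu_h$ of the state and the conditional law of the next label are
\begin{equation}\label{eq:filter}
 \mu_h\propto\nu_{y_0}\Gamma_1\cdots\Gamma_t,\qquad q(l\mid h,a)=\mu_hP_a(\sS_l).
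\end{equation}
We write $r(h,a)=r(y_t,a)$, and $hal$ for $h$ extended by $(a,l)$. The optimal value is then a fixed point on the tree of histories,
\[
 v^\star(h)=\opt_a\Bigl\{r(h,a)+\beta\sum_{l\ge1}q(l\mid h,a)\,v^\star(hal)\Bigr\}.
\]
Its coefficients depend only weakly on the distant past. This is the usual filter stability estimate \cite{AZ,LO}, applied to the kernels of the individual transitions.

\begin{lemma}\label{lem:forget}
If $h$ and $h'$ have the same last $k\ge1$ transitions, then
\[
 q(l\mid h,a)\approx_{\eta_k}q(l\mid h',a)\quad\text{for all }a,l,\qquad\text{where }\eta_k=\Delta\kappa^{k-1}.
\]
\end{lemma}

\section{Approximation procedure}\label{sec:alg}

Fix $k\ge1$. A \emph{window} is a history of length at most $k$. We denote by $[h]$ the last $k$ transitions of $h$, or $h$ itself if it is shorter. A label $i$ is a window of length zero.

A \emph{model} $Q$ assigns to each window $w$ and action $a$ a probability vector $Q(\cdot\mid w,a)$ with the same support as $q(\cdot\mid w,a)$. Its Bellman equation is
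\begin{equation}\label{eq:bellman}
 u(w)=\opt_a\Bigl\{r(w,a)+\beta\sum_{l\ge1}Q(l\mid w,a)\,u([wal])\Bigr\}.
\end{equation}
By Assumption~\ref{ass}(iii), the $M$th iterate of the right-hand side is a contraction in the supremum norm. Hence \eqref{eq:bellman} has a unique solution, and this solution is nonnegative. A \emph{greedy} policy plays, after the history $h$, an action that attains the optimum in \eqref{eq:bellman} at $w=[h]$.

The data consist of batches $t=0,\dots,k$. Batch $t$ contains, for each $i$, $n$ independent trajectories of $t+1$ steps, started from $\nu_i$ and driven by uniformly random actions. The total number of trajectories is $N=(k+1)Mn$. For a window $w$ of length $t$ we set
\begin{equation}\label{eq:est}
 \widehat Q(l\mid w,a)=\frac{\#\{\text{trajectories in batch $t$ equal to }wal\}}{\#\{\text{trajectories in batch $t$ that begin with }(w,a)\}} .
\end{equation}
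We solve \eqref{eq:bellman} for $\widehat Q$ on the windows that are reachable under $\widehat Q$, and return the solution $\widehat u$ and a greedy policy $\widehat\pi$. If these are undefined, the output is arbitrary. The allowed transitions need not be known. For $A=1$ this is tabular LSTD on windows and amounts to one linear system. For $A\ge2$ it is a linear program.

\begin{remark}[Memory versus lag time]\label{rem:lag}
The estimator of \cite{CW} treats labels as states and uses transitions over a lag of several steps. With a hidden state it can fail at every lag. Let the process climb from label $i$ to $i+1$ or terminate, and let $v(1)$ be the probability of reaching $M$. Let it climb with probability $1/4$ at its first step and $1/2$ at later steps. One hidden bit records this, Assumption~\ref{ass} holds for every $\Delta$, and $v(1)=2^{-M}$.

The lag divides the ladder into $J$ stretches, of which only the last may be shorter than the lag. With $n$ trajectories per label, the estimate is a product of $J$ independent survival frequencies, and its mean is $2^{1-J}v(1)$. If $J\ge5$, it reaches $v(1)/2$ with probability at most $1/8$, whatever $n$ is. If $J\le4$, it is nonzero with probability at most $n2^{-(M-1)/4}$.
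\end{remark}

\section{Convergence analysis}\label{sec:conv}

\subsection{Upper bounds}

We call a model \emph{$\delta$-accurate} if $Q(l\mid[h],a)\approx_\delta q(l\mid h,a)$ for all histories $h$ and all $a,l$. By Lemma~\ref{lem:forget}, the restriction of $q$ to windows is $\eta_k$-accurate. Set
\[
 K=e^{\Delta+2}/p .
\]

\begin{proposition}\label{prop:stab}
Let Assumption~\ref{ass} hold and let $Q$ be $\delta$-accurate with $\delta\le1/(16K^2k)$. Let $u$ solve \eqref{eq:bellman} and let $\pi$ be greedy. Then, for every $i$,
\[
 v^\star(i)\approx_\theta u(i)\quad\text{and}\quad v^\pi(i)\approx_\theta u(i),\qquad \theta=16K^2kM\delta .
\]
\end{proposition}

The proposition controls the bias, and it also suffices for the sampling error in the control problem. In prediction the sampling errors of different labels partly cancel, which saves a factor $M$ in the sample size.

\begin{theorem}\label{thm:upper}
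Let Assumption~\ref{ass} hold, let $\eps,\alpha\in(0,1)$, and put $\cL=\log(4M/(\eps\alpha))$. There are a constant $C=C(p,\Delta,A)$ and choices of $k\le C\cL$ and $n$, depending only on $p,\Delta,A,M,\eps,\alpha$, such that the following holds.
\begin{enumerate}
\item[(a)] For $A=1$ the procedure uses
\[
 N\le C\,(M/\eps)^{2+\gamma}\cL^{5+\gamma}
\]
trajectories. With probability at least $1-\alpha$, we have $\widehat u(i)\approx_\eps v(i)$ for all $i$ and all rewards $r\ge0$ simultaneously.
\item[(b)] For $A\ge2$ the procedure uses
\[
 N\le C\,M\,(M/\eps)^{2+\gamma}\cL^{4+\gamma}
\]
trajectories. With probability at least $1-\alpha$, we have $\widehat u(i)\approx_\eps v^\star(i)$ and $v^{\widehat\pi}(i)\approx_\eps v^\star(i)$ for all $i$, all rewards $r\ge0$ and both meanings of $\opt$ simultaneously.
\end{enumerate}
\end{theorem}

Each trajectory has at most $k+1$ steps, and the bounds are uniform in $\beta\in(0,1]$. The number of windows is at most $N$, so for fixed $p,\Delta,A$ the computation also takes polynomial time.

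\subsection{Lower bounds}

For the lower bounds we give the learner more freedom. It runs $N$ trajectories in sequence, chooses their starting labels and all actions adaptively, and observes each one until termination.

\begin{theorem}\label{thm:lower}
There are $c,C>0$, depending only on $p,\Delta,A$, with the following property. Let $\eps\le1/16$, $\Lambda=\log(M/\eps)$ and $M\ge C\Lambda$. Consider the systems that satisfy Assumption~\ref{ass} with $\beta=1$ and two states per nonzero label, and whose value is a hitting probability.
\begin{enumerate}
\item[(a)] Let $A=1$. If on each such system a learner returns $\widehat v\approx_\eps v(1)$ with probability at least $3/4$, then
\[
 N\ge c\,(M/\eps)^{2+\gamma}\Lambda^{-2-\gamma}.
\]
\item[(b)] Let $A\ge2$, and fix either meaning of $\opt$. If on each such system a learner returns a policy $\pi$ with $v^\pi(1)\approx_\eps v^\star(1)$ with probability at least $3/4$, then
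\[
 N\ge c\,M\,(M/\eps)^{2+\gamma}\Lambda^{-3-\gamma}.
\]
\end{enumerate}
\end{theorem}

Thus longer trajectories and adaptive exploration improve the worst case by at most logarithmic factors.

\begin{remark}[Scope]
Assumption~\ref{ass}(ii) cannot be dropped. The construction in Section~\ref{sec:lowerproof}, with $\kappa=1$ and a single block, gives $N\ge p^{-(M-2)}/8$. Some condition like (i) is also needed, since estimating a single probability $p$ to relative accuracy takes of order $1/p$ samples. However, (i) excludes the long jumps of rapidly decaying probability that \cite{CW} permits in the fully observed case, and we do not treat these. We also leave open the exact logarithmic factors and the range in which $\eps$ is exponentially small in $M$.
\end{remark}

\section{Proofs}\label{sec:proofs}

When computing values, we represent the discount by an independent clock that terminates the process with probability $1-\beta$ after each reward. Values are then undiscounted sums. Termination is almost sure, both in the true system and in every model. Functions of windows are set to zero after termination.

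A \emph{continuation} records the actions, clock outcomes and labels of the next $k$ steps, up to termination. A \emph{rule} $\sigma$ chooses these actions, possibly at random, from the part of the continuation seen so far. Let $q_h^\sigma$ be the true law of the continuation after the history $h$. Let $Q_w^\sigma$ be its law in the model $Q$ started from the window $w$. We write $\mu(f)$ for the integral of $f$ under $\mu$.

\subsection{Proof of Lemma~\ref{lem:forget} and comparison of continuations}

By \eqref{eq:filter}, $\mu_h$ and $\mu_{h'}$ are obtained from two probability measures by applying the same $k$ kernels and normalizing. By \eqref{eq:birkhoff}, the Hilbert distance is at most $\Delta$ after the first kernel, and each further kernel contracts it by the factor $\kappa$. Hence $\mu_h\approx_{\eta_k}\mu_{h'}$ by \eqref{eq:normalized}. Integrating $P_a(\cdot,\sS_l)$ proves the lemma. \qed

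\begin{lemma}\label{lem:overlap}
Let $Q$ be $\delta$-accurate with $\delta\le1/k$. For every rule $\sigma$, every history $h$, and all windows $w,w'$ that end in the same label,
\[
 q_h^\sigma\approx_{k\delta}Q_{[h]}^\sigma,\qquad Q_w^\sigma\le K\,Q_{w'}^\sigma .
\]
\end{lemma}

\begin{proof}
The probability of a continuation is a product of action factors, clock factors and at most $k$ label factors. The first two kinds are the same for all the laws considered. This gives the first claim.

Under $q_w^\sigma$, the product of the label factors, if there are any, equals $(\mu_w\Gamma)(f)$. Here $\Gamma$ is the kernel of the first transition, and $f\ge0$ does not depend on $w$. The measures $\mu_w\Gamma$ and $\mu_{w'}\Gamma$ have masses in $[p,1]$ and Hilbert distance at most $\Delta$. Therefore $q_w^\sigma\le p^{-1}e^\Delta q_{w'}^\sigma$. Applying the first claim to $h=w$ and to $h=w'$ costs a further factor $e^2$.
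\end{proof}

\subsection{Proof of Proposition~\ref{prop:stab}}

We attach one level $c_j$ to each label $j$ and show that a fixed fraction of any fluctuation of the value crosses this level. Bending $u$ slightly at these $M$ levels then absorbs the model error.

\emph{Step 1: the levels.} If $\opt=\sup$, let $c_j$ be the minimum of $u$ over the windows ending in $j$, and put $R_j(x)=(c_j-x)_+$. If $\opt=\inf$, let $c_j$ be the maximum, and put $R_j(x)=(x-c_j)_+$.

Fix a history $h$ ending in $j$ and a rule $\sigma$. Let $w=[h]$, and let $w'$ be a window ending in $j$ with $u(w')=c_j$. Let $F$ be the reward collected during the continuation, let $U$ be the value of $u$ at the window reached after it, and set $V=F+U$. After $k$ steps the initial window has been overwritten, so $V$ is the same function of the continuation whether we start from $w$ or from $w'$.

Iterating \eqref{eq:bellman} gives $Q_{w'}^\sigma(V)\le c_j$ if $\opt=\sup$, and the reverse inequality if $\opt=\inf$. In both cases $Q_{w'}^\sigma(|V-c_j|)\le2Q_{w'}^\sigma(R_j(V))$. Two applications of Lemma~\ref{lem:overlap} yield
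\[
 Q_w^\sigma(|V-c_j|)\le2K^2\,Q_w^\sigma(R_j(V)).
\]
The same lemma gives $|dq_h^\sigma/dQ_w^\sigma-1|\le2k\delta$ and $Q_w^\sigma\le2q_h^\sigma$. With $\zeta=8K^2k\delta\le1/2$, we obtain
\begin{equation}\label{eq:drift}
 \bigl|q_h^\sigma(V)-Q_w^\sigma(V)\bigr|\le2k\delta\,Q_w^\sigma(|V-c_j|)\le\zeta\,q_h^\sigma(R_j(V)).
\end{equation}

\emph{Step 2: the barriers.} Let $\ell(y)=\#\{i:c_i>y\}$ and define, for $x\ge0$,
\[
 \Phi(x)=\int_0^x(1-\zeta)^{-\ell(y)}\,dy,\qquad \Psi(x)=\int_0^x(1-\zeta)^{\ell(y)}\,dy .
\]
The function $\Phi$ is concave with slope at least $1$, and $\Psi$ is convex with slope at most $1$. Since $(1-\zeta)^{-M}\le e^{2\zeta M}=e^\theta$,
\begin{equation}\label{eq:sandwich}
 e^{-\theta}x\le\Psi(x)\le\Phi(x)\le e^\theta x .
\end{equation}
Put $x=u(w)$. We claim that there is an $s>0$ such that, for all $z\ge0$,
\begin{equation}\label{eq:tangent}
 \Phi(z)\le\Phi(x)+s\bigl(z-x-\zeta R_j(z)\bigr),\qquad
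 \Psi(z)\ge\Psi(x)+s^{-1}\bigl(z-x+\zeta R_j(z)\bigr).
\end{equation}

If $\opt=\sup$, then $c_j\le x$, and we take $s=(1-\zeta)^{-\ell(x)}$. We have $\Phi'\le s$ above $x$, $\Phi'\ge s$ below $x$, and $\Phi'\ge s/(1-\zeta)$ below $c_j$. If $\opt=\inf$, then $c_j\ge x$, and we take $s=(1-\zeta)^{-\#\{i:c_i\ge x\}}$. We have $\Phi'\ge s$ below $x$, $\Phi'\le s$ above $x$, and $\Phi'\le s(1-\zeta)$ above $c_j$. In both cases \eqref{eq:tangent} follows by integrating from $x$ to $z$, using $\Psi'=1/\Phi'$ and $1/(1-\zeta)\ge1+\zeta$.

\emph{Step 3: iteration.} The bounds on the slopes give $F+\Phi(U)\le\Phi(V)$ and $F+\Psi(U)\ge\Psi(V)$. Put $z=V$ in \eqref{eq:tangent}, integrate under $q_h^\sigma$, and use \eqref{eq:drift}. This gives
\begin{align}
 Q_w^\sigma(V)\le u(w)&\ \Longrightarrow\ q_h^\sigma\bigl(F+\Phi(U)\bigr)\le\Phi(u(w)),\label{eq:super}\\
 Q_w^\sigma(V)\ge u(w)&\ \Longrightarrow\ q_h^\sigma\bigl(F+\Psi(U)\bigr)\ge\Psi(u(w)).\label{eq:sub}
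\end{align}
A policy induces a rule after every history. If all these rules satisfy the premise of \eqref{eq:super}, then iterating at the times $0,k,2k,\dots$ bounds the true value of the policy from above by $\Phi(u(i))$. If they all satisfy the premise of \eqref{eq:sub}, its value is at least $\Psi(u(i))$. The remainder terms vanish because $u$ is bounded and termination is almost sure.

The greedy policy satisfies both premises. If $\opt=\sup$, every policy satisfies the first, and if $\opt=\inf$, every policy satisfies the second. In either case $v^\pi(i)$ and $v^\star(i)$ both lie in $[\Psi(u(i)),\Phi(u(i))]$. Now apply \eqref{eq:sandwich}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

Here $C$ denotes constants that depend only on $p,\Delta,A$. Let $k$ be the smallest positive integer such that
\begin{equation}\label{eq:k}
 \eta_k\le\frac{\eps}{100K^2kM}.
\end{equation}
Minimality gives $\kappa^{-k}\le CkM/\eps$. Consequently
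\begin{equation}\label{eq:kbounds}
 k\le C\cL,\qquad (A/p)^k=\kappa^{-k\gamma}\le C(kM/\eps)^\gamma .
\end{equation}

\emph{Sampling error.} Each pair $(j,a)$ has at most $1/p$ allowed successors. So the number of allowed triples $(w,a,l)$ is at most $T=2M(A/p)^{k+1}$. For a number $\delta\in(0,1/2]$ to be chosen below, put
\begin{equation}\label{eq:n}
 \alpha'=\alpha p\delta^2,\qquad n=\bigl\lceil6(A/p)^{k+1}\delta^{-2}\log(3T/\alpha')\bigr\rceil,\qquad n_0=\tfrac12np^kA^{-k-1}.
\end{equation}
Each denominator in \eqref{eq:est} is binomial with mean at least $2n_0$. By \eqref{eq:chernoff}, all of them are at least $n_0$, except with probability $Te^{-n_0/4}\le\alpha'/3$.

We now condition on all observations other than the final label of each trajectory, and assume that all denominators are at least $n_0$. Different rows of $\widehat Q$ use different trajectories. Hence they are independent empirical distributions with means $q(\cdot\mid w,a)$. By \eqref{eq:chernoff} again,
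\begin{equation}\label{eq:rows}
 |\widehat Q(l\mid w,a)-q(l\mid w,a)|\le\delta\,q(l\mid w,a)
\end{equation}
holds for all $w,a,l$, except with conditional probability $2Te^{-n_0p\delta^2/3}\le2\alpha'/3$. On this event $\widehat Q$ is an $(\eta_k+2\delta)$-accurate model.

\emph{Part (b).} Take $\delta=\eps/(100K^2kM)$. Then $\widehat Q$ is $3\delta$-accurate with probability at least $1-\alpha$. Proposition~\ref{prop:stab} applies with $\theta\le\eps/2$ and gives both accuracy claims. The bound on $N=(k+1)Mn$ follows from \eqref{eq:kbounds} and \eqref{eq:n}.

\emph{Part (a).} We omit the action from the notation. For an array $D(l\mid w)$, in particular for a model, write
\[
 Df(w)=\beta\sum_{l\ge1}D(l\mid w)f([wl]).
\]
Set $L=6K^2k$. The next lemma bounds the influence of a single label. Its proof is a discrete local time argument in the spirit of Tanaka's formula.

\begin{lemma}\label{lem:potential}
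Let $Q$ be $(1/k)$-accurate and let $G=\sum_{t\ge0}Q^t$. Suppose that $D$ vanishes except at windows ending in $j$, that $\sum_{l\ge0}D(l\mid w)=0$, and that $|D|\le bQ$ entrywise. Then, for every function $f$ on windows,
\[
 G|DGf|\le Lb\,G|f|\quad\text{pointwise.}
\]
\end{lemma}

\begin{proof}
By splitting $f$ into its positive and negative parts, we may assume $f\ge0$. Let $u=Gf$, let $(W_t)$ be the chain of windows under $Q$, and put $F=\sum_{t<k}f(W_t)$ and $U=u(W_k)$. Fix a window $w'$ ending in $j$. Set $c=\E_{w'}U$ and $\varphi=\min(u,c)$.

Since $u\ge Q^ku$, every window $w$ satisfies
\[
 (\varphi-Q^k\varphi)(w)\ge\min(\E_wU,c)-\E_w\min(U,c)=\min\bigl\{\E_w(U-c)_+,\,\E_w(c-U)_+\bigr\}\ge0 .
\]
The two expectations in braces are equal at $w'$. If $w$ ends in $j$, they are therefore within a factor $K^2$ of each other, by Lemma~\ref{lem:overlap}. For such $w$,
\[
 \E_w|U-c|\le2K^2(\varphi-Q^k\varphi)(w).
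\]
Next, $\E_w[F+U\mid W_1]-u(w)=u(W_1)-Qu(w)$ and $\E_w[F+U]=u(w)$. As the rows of $D$ sum to zero,
\begin{align*}
 |Du(w)|&\le b\,\E_w|u(W_1)-Qu(w)|\le b\,\E_w|F+U-u(w)|\le2b\,\E_w|F+U-c|\\
 &\le2b\,(u-Q^ku)(w)+4K^2b\,(\varphi-Q^k\varphi)(w).
\end{align*}
The final bound also holds at the other windows, where $Du=0$. For $g\in\{u,\varphi\}$ we have $G(g-Q^kg)=\sum_{t<k}Q^tg\le ku$. Hence $G|Du|\le(2+4K^2)kb\,u\le Lb\,u$.
\end{proof}

Take $\delta=\eps/(8L\sqrt{M\cL})$ and keep the conditioning introduced above. Let $E_j$ be the event that \eqref{eq:rows} holds at all windows ending in $j$. Define $D_j=(\widehat Q-q)\mathbf 1_{E_j}$ at these windows and $D_j=0$ elsewhere. The arrays $D_j$ are independent, and their rows sum to zero. Since $\widehat Q$ is unbiased and $\PP(E_j^c)\le p\delta^2$,
\begin{equation}\label{eq:Dj}
 |D_j|\le\delta q,\qquad|\E D_j|\le\delta^2q .
\end{equation}
The models $Q_j=q+D_1+\dots+D_j$, $0\le j\le M$, are $(1/k)$-accurate, and $Q_M=\widehat Q$ on $\bigcap_jE_j$. Let $G_j=\sum_tQ_j^t$ and $u_j=G_jr$.

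Fix $i$, and let $r$ be the indicator of one label. All the models have the same support, so the numbers $u_j(i)$ are either all zero or all positive. Assume the latter. Lemma~\ref{lem:potential} and induction give
\[
 |(G_{j-1}D_j)^mu_{j-1}|\le(L\delta)^mu_{j-1},\qquad m\ge0 .
\]
As $L\delta\le1/8$, the sum of these functions over $m$ converges. It solves $u=r+Q_ju$, so it equals $u_j$. Therefore
\[
 \frac{u_j(i)}{u_{j-1}(i)}=1+\xi_j+\xi_j',\qquad \xi_j=\frac{G_{j-1}D_ju_{j-1}(i)}{u_{j-1}(i)},\qquad|\xi_j|\le L\delta,\quad|\xi_j'|\le\tfrac87(L\delta)^2 .
\]
The inequality $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$ now gives
\[
 \Bigl|\log\frac{u_j(i)}{u_{j-1}(i)}-\xi_j\Bigr|\le3(L\delta)^2 .
\]
By \eqref{eq:Dj} and Lemma~\ref{lem:potential} applied to $\E D_j$, we also have $|\E[\xi_j\mid D_1,\dots,D_{j-1}]|\le L\delta^2\le(L\delta)^2$. Summing over $j$ and using \eqref{eq:azuma}, we find that
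\[
 \Bigl|\log\frac{u_M(i)}{u_0(i)}\Bigr|\le2L\delta\sqrt{M\cL}+4M(L\delta)^2\le\frac\eps2
\]
except with probability $2e^{-2\cL}$.

Take a union bound over the $M^2$ choices of $i$ and $r$. The total failure probability is at most $\alpha'+2M^2e^{-2\cL}\le\alpha$. Outside this event, $\widehat u(i)\approx_{\eps/2}u_0(i)$ for all indicator rewards, and by linearity for all $r\ge0$. Finally, $u_0(i)\approx_{\eps/2}v(i)$ by Proposition~\ref{prop:stab} and \eqref{eq:k}. The bound on $N$ again follows from \eqref{eq:kbounds} and \eqref{eq:n}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:lowerproof}

We use a hidden bit that fades at exactly the Birkhoff rate and can be read only after $m$ unlikely steps. For control we combine it with a combination lock as in \cite{KAL} and the averaging argument of \cite{ACFS}.

\emph{Parameters.} Let $C_0=2+1/\log(1/\kappa)$, and let $m$ be the largest integer such that
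\[
 \rho:=\kappa^{m-1}\ge96\,C_0\,\eps\Lambda/M .
\]
If the constant $C$ of the theorem is large enough, then $m\ge2$, $m+1\le C_0\Lambda$, and
\begin{equation}\label{eq:params}
 B:=\Bigl\lfloor\frac{M-1}{m+1}\Bigr\rfloor\ge\frac{M}{2C_0\Lambda},\qquad B\rho\ge48\eps,\qquad\rho\le\frac{96\,C_0\,\eps\Lambda}{\kappa M}.
\end{equation}
By \eqref{eq:gamma}, we also have $(A/p)^m\ge\rho^{-\gamma}$.

\emph{Construction.} There are $B$ blocks. Block $b$ has the labels $(b,0),\dots,(b,m)$, and label $1$ is $(1,0)$. A goal label $(B+1,0)$ pays reward $1$ and then terminates. All other rewards are zero, and unused labels terminate at once. A state consists of a label and a bit $z\in\{-1,1\}$, which is uniform under each $\nu_i$. The system depends on a sign $\vartheta\in\{-1,1\}$ and on words $\omega_1,\dots,\omega_B\in\{1,\dots,A\}^m$.
\begin{itemize}
\item From $(b,t)$ with $t<m$, the process moves to $(b,t+1)$ with probability $p$ and otherwise terminates. If the action differs from letter $t+1$ of $\omega_b$, the new bit is uniform. If it agrees and $t=0$, the new bit is $\vartheta$. If it agrees and $t\ge1$, the bit is kept with probability $(1+\kappa)/2$ and is flipped otherwise.
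\item From $(b,m)$, the process moves to $(b+1,0)$ with probability $(2+z)/4$ and otherwise terminates. The new bit is uniform.
\end{itemize}
Conditions (i) and (iii) of Assumption~\ref{ass} clearly hold. Every transition kernel has proportional rows, except for the noisy copy of the bit. Its rows are at Hilbert distance $2\log\frac{1+\kappa}{1-\kappa}=\Delta$, so (ii) holds as well.

We say that a trajectory \emph{tests} block $b$ with the word $x$ if it visits $(b,0)$, plays $x$, and reaches $(b,m)$. Survival inside a block is independent of the bit. So, given everything observed so far, the probability of advancing from $(b,m)$ is $(2+\vartheta\rho)/4$ in a test with the word $\omega_b$. In every other case it is $1/2$, including when the trajectory started inside the block. The laws of all other observed transitions do not depend on $\vartheta$ or on the words.

Each test requires $m$ further successes of probability $p$. Hence the numbers $N_b$ of tests of the blocks satisfy
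\begin{equation}\label{eq:tests}
 \sum_b\E N_b\le N\sum_{s\ge1}p^{sm}\le2Np^m .
\end{equation}
By \eqref{eq:kl}, the Kullback--Leibler divergence between any two Bernoulli laws with parameters in $\{1/2,(2\pm\rho)/4\}$ is at most $2\rho^2$.

\emph{Part (a).} There is only one word, and $v(1)=[p^m(2+\vartheta\rho)/4]^B$. The logarithms of the two possible values differ by at least $B\rho>2\eps$. The learner therefore identifies $\vartheta$ with probability at least $3/4$, and the two laws of its observations are at total variation distance at least $1/2$. By the chain rule and \eqref{eq:tests}, their divergence is at most $4Np^m\rho^2$. Pinsker's inequality gives
\[
 N\ge\frac1{8p^m\rho^2}\ge\frac18\,\rho^{-2-\gamma},
\]
and \eqref{eq:params} proves the claim.

\emph{Part (b).} Take $\vartheta=1$ if $\opt=\sup$ and $\vartheta=-1$ if $\opt=\inf$. Only one sequence of labels leads from $1$ to the goal. Feeding this sequence to a policy $\pi$ produces random words $\widehat\omega_1,\dots,\widehat\omega_B$. With $Z=\#\{b:\widehat\omega_b\ne\omega_b\}$,
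\[
 v^\pi(1)/v^\star(1)=\E\,(1+\vartheta\rho/2)^{-Z}.
\]
Recall that $B\rho\ge48\eps$ and $16\eps\le1$. For $\vartheta=1$ the ratio is at most $\E e^{-16\eps Z/B}\le1-8\eps\,\E Z/B$. For $\vartheta=-1$ it is at least $1+24\eps\,\E Z/B$. In both cases $v^\pi(1)\approx_\eps v^\star(1)$ forces $\E Z\le B/8$.

Now draw the words $\omega_b$ independently and uniformly, and draw the $\widehat\omega_b$ from the returned policy. Then
\begin{equation}\label{eq:success}
 \frac1B\sum_b\PP(\widehat\omega_b=\omega_b)\ge\frac34\cdot\frac78=\frac{21}{32}.
\end{equation}
Put $n_*=32Np^m/B$. By \eqref{eq:tests} and Markov's inequality, $B^{-1}\sum_b\PP(N_b>n_*)\le1/16$.

Fix $b$ and the words of the other blocks. Abort the experiment as soon as the number of tests of block $b$ exceeds $n_*$, before the outcome of that test is seen. Let $\PP_x$ be the law of this experiment when $\omega_b=x$. Let $\PP_0$ be its law when all bits in block $b$ are uniform. These laws differ only through tests of block $b$ with the word $x$, so the chain rule gives
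\[
 \sum_x\mathrm{KL}(\PP_0\,\|\,\PP_x)\le2\rho^2n_* .
\]
The events $E_x=\{\widehat\omega_b=x,\ N_b\le n_*\}$ are disjoint and are unaffected by the abort. By the inequalities of Pinsker and Jensen,
\[
 A^{-m}\sum_x\PP_x(E_x)\le A^{-m}+\sqrt{\rho^2n_*A^{-m}} .
\]
Average over $b$ and over the other words, and use $A^{-m}\le1/4$. Comparison with \eqref{eq:success} gives $\sqrt{\rho^2n_*A^{-m}}\ge11/32>1/3$. Hence
\[
 N\ge\frac{B\,(A/p)^m}{288\,\rho^2}\ge\frac{B}{288}\,\rho^{-2-\gamma},
\]
and \eqref{eq:params} completes the proof. \qed

\appendix

\section{The projective metric on measures}\label{app:hilbert}

For nonzero finite measures, let
\[
 d_H(\mu,\mu')=\inf\{\log(b/a):\ a,b>0,\ a\mu'\le\mu\le b\mu'\}.
\]
This quantity is unchanged when either measure is rescaled. For probability measures one must have $a\le1\le b$, and so
\begin{equation}\label{eq:normalized}
 d_H(\mu,\mu')\le\theta\ \Longrightarrow\ \mu\approx_\theta\mu' .
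\end{equation}
Let $\Gamma$ be a bounded nonnegative kernel whose rows are nonzero and pairwise at distance at most $\Delta$. Then
\begin{equation}\label{eq:birkhoff}
 d_H(\mu\Gamma,\mu'\Gamma)\le\min\bigl\{\Delta,\ \tanh(\Delta/4)\,d_H(\mu,\mu')\bigr\}.
\end{equation}
For the first bound, note that the condition on the rows is equivalent to
\[
 \Gamma(x,E)\,\Gamma(x',E')\le e^\Delta\,\Gamma(x,E')\,\Gamma(x',E)\quad\text{for all measurable }E,E',
\]
and integrate against $\mu\otimes\mu'$. The second bound is Birkhoff's theorem \cite{Birkhoff}: a positive linear map whose image has projective diameter at most $\Delta$ contracts $d_H$ by the factor $\tanh(\Delta/4)$. See \cite[Section~3]{LO} for the formulation with measures.

\section{Concentration and testing inequalities}\label{app:conc}

If $Z$ is binomial with mean $\mu$ and $0<\delta\le1$, the Chernoff bounds state that
\begin{equation}\label{eq:chernoff}
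 \PP(Z<\mu/2)\le e^{-\mu/8},\qquad\PP(|Z-\mu|>\delta\mu)\le2e^{-\mu\delta^2/3}.
\end{equation}
If $\xi_1,\dots,\xi_M\in[-b,b]$ are adapted to a filtration $(\mathcal F_j)$, the Azuma--Hoeffding inequality states that
\begin{equation}\label{eq:azuma}
 \PP\Bigl(\Bigl|\sum_{j=1}^M\bigl(\xi_j-\E[\xi_j\mid\mathcal F_{j-1}]\bigr)\Bigr|>t\Bigr)\le2e^{-t^2/(2Mb^2)} .
\end{equation}
Pinsker's inequality and the $\chi^2$ bound for Bernoulli laws read
\begin{equation}\label{eq:kl}
 \sup_E|\PP(E)-\PP'(E)|\le\sqrt{\mathrm{KL}(\PP\,\|\,\PP')/2},\qquad
 \mathrm{KL}\bigl(\mathrm{Ber}(x)\,\|\,\mathrm{Ber}(y)\bigr)\le\frac{(x-y)^2}{y(1-y)} .
\end{equation}

\end{document}
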